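\documentclass[10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}

\title{The Myopic Benchmark in Restless Bandits Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds against an efficient competitor in non-episodic \textit{restless bandits} commonly assume that the competitor has a bounded bias span. We ask whether this can be checked for the simplest adaptive competitor, the \textit{myopic policy}, and prove that it cannot. The question is undecidable with eleven arms and one pull per round, even if the arms are independent, irreducible, aperiodic and unaffected by the pulls. No algorithm approximates the long term reward of the myopic policy within $0.08$. Among systems that satisfy the assumption, Thompson sampling with dynamic episodes has no computable sub-linear regret bound. The construction uses arms with equal stationary means, and we show that the question is decidable in the absence of ties. On Gilbert--Elliott channels the myopic policy can already violate the assumption, whereas the Whittle index policy satisfies it for almost all parameters.
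\end{abstract}

\section{INTRODUCTION}

A \textit{restless bandit} \citep{whittle} is a family of Markov chains that keep moving whether or not they are played. In the version used for channel access, the learner sees the state of an arm only when pulling it. Planning in restless bandits is PSPACE-hard in general \citep{pt}, so practitioners rely on index policies. The simplest adaptive one is the \textit{myopic policy}, which pulls the arm with the largest expected reward in the current round. It is optimal for identical positively correlated two-state channels \citep{ahmad}, although it can be far from optimal for other channels \citep{gms}.

When the chains are unknown, one has to choose a competitor. \citet{ortner} compete with the optimal policy, whose long term reward they approximate through a finite Markov decision process. \citet{jt} instead fix a \textit{policy mapping}, such as the myopic one, and compete with the policy that it assigns to the true system. \citet{jat} carry this approach to the infinite horizon. They adapt Thompson sampling with dynamic episodes (TSDE) from \citet{ouyang} and obtain Bayesian regret $O(\sqrt T\log T)$. Their bound assumes that the competitor has a \textit{bounded span}, meaning that the initial information changes its total reward by a bounded amount. The span is the one quantity in their bound that is not explicit. Since the assumption is hard to verify from the Bellman equation, they offer a discounted criterion for it. More recently, \citet[Eq.~15]{barak} make an assumption of the same kind to prove logarithmic regret against the myopic policy.

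Such bounds have been established for special families, including identical two-state channels \citep{dai}. One might expect a general criterion when pulls do not affect the arms, because each arm then forgets its past at a geometric rate whatever the policy does. In this paper we ask whether a criterion exists: given the transition matrices, can one tell whether the myopic policy has a bounded span, and what it earns? Both answers are negative.

The closest earlier results concern other models. \citet{madani} prove that the optimal average reward of a partially observable Markov decision process cannot be approximated. There the actions drive the hidden state and one optimizes over policies. Here the policy is given and the hidden states ignore it. \citet{gk} prove that the stability of a queueing network under a given priority rule is undecidable, using unbounded queues as memory. The only unbounded memory available to us is the time since each arm was last seen. We borrow three ideas: storing two counters in one integer \citep{minsky}, multiplying by means of clocks with different speeds \citep{alur}, and testing a proposed computation repeatedly \citep{cl}. The main work is to make greedy choices among independent arms carry out the test.

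\subsection{Main Result}

Let $\theta$ denote the system, $\xi_1$ the initial information, and $r_t\in[0,1]$ the reward in round $t$. Let $J$ be the upper limit of $\frac1T\E\sum_{t\le T}r_t$ under the myopic policy. As in \citet{jat}, the regret of a learner is $JT-\E\sum_{t\le T}r_t$, and the Bayesian regret $BR(T)$ is its mean under the prior. We call a system \textit{uncontrolled} if every arm follows one irreducible aperiodic transition matrix whether active or passive.

\begin{theorem}\label{thm:main}
There is an algorithm that turns any two-counter machine into an uncontrolled system with rational data, eleven arms and one pull per round, together with an initial state $\xi_1$. The myopic policy on this system has the following properties.
\begin{enumerate}
\item[(i)] If the machine halts, the policy has a bounded span and $J\ge0.68$.
\item[(ii)] If the machine does not halt, the policy does not have a bounded span.
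\item[(iii)] If the machine runs for at least $T$ steps, then almost surely $r_t\le0.51$ for all $t\le T$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Consider the myopic mapping on rational uncontrolled systems with eleven arms and one pull per round.
\begin{enumerate}
\item[(a)] The bounded span assumption is undecidable.
\item[(b)] No algorithm computes $J$ within $0.08$ on all inputs $(\theta,\xi_1)$.
\item[(c)] Let $B(\theta,\xi_1,T)$ be any computable function that is $o(T)$ for every $(\theta,\xi_1)$. There is an input with a bounded span on which TSDE has $BR(T)>B(\theta,\xi_1,T)$ for some $T$, even though the prior is concentrated on $\theta$. In particular, finite spans have no computable upper bound.
\end{enumerate}
\end{corollary}

Part (c) does not contradict the theorem of \citet{jat}. It shows that the span in their bound cannot be replaced by any computable expression in the numbers of states, the mixing times, or the transition probabilities and rewards themselves.

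\section{PRELIMINARIES}

\subsection{Problem Setting}

There are $K$ independent arms, and $N$ of them are pulled in each round. We take $N=1$ unless stated otherwise. Arm $k$ has a finite state space $S_k$, an irreducible aperiodic transition matrix $P_k$, and a reward function $r_k:S_k\to[0,1]$. A pull reveals the current state and earns its reward.

The \textit{meta-state} $\xi=(\sigma_k,n_k)_{k\le K}$ records the last state $\sigma_k$ seen on each arm and the \textit{age} $n_k\ge1$ of that observation. The \textit{index} of arm $k$ is
\[
I_k(\sigma_k,n_k)=(P_k^{n_k}r_k)(\sigma_k).
\]
The myopic policy pulls the $N$ arms of largest index, breaking ties by label. Theorem~\ref{thm:main} does not depend on the tie-breaking rule.

A pull of arm $k$ shows a state drawn from $P_k^{n_k}(\sigma_k,\cdot)$. We call an observation \textit{possible} if it has positive probability. The powers of $P_k$ converge to a positive matrix. Hence there is an $\epsilon_0>0$, depending only on the system, such that every possible observation has probability at least $\epsilon_0$.

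\subsection{Bounded Span}

For a fixed policy, write $r(\xi)$ for the expected reward at $\xi$ and $\xi'$ for the next meta-state. The following are the two conditions of \citet{jat}.

\begin{condition}\label{c1}
There are a constant $g$ and a bounded function $h$ with $g+h(\xi)=r(\xi)+\E[h(\xi')\mid\xi]$ for all $\xi$.
\end{condition}

\begin{condition}\label{c2}
The discounted values $v^\beta(\xi)=\E[\sum_{t\ge1}\beta^tr_t\mid\xi_1=\xi]$ have spans that are bounded uniformly over $\beta\in(0,1)$.
\end{condition}

Their Proposition 2 shows that Cond.~\ref{c2} implies Cond.~\ref{c1}. It also shows that under Cond.~\ref{c1} the average reward converges to $g$ from every meta-state. We establish Cond.~\ref{c2} in case (i) of Theorem~\ref{thm:main} and refute Cond.~\ref{c1} in case (ii), so either may be taken as the meaning of bounded span.

\begin{lemma}\label{lem:hit}
Suppose there are a meta-state $\xi^\circ$ and an integer $m$ such that, from every meta-state, some sequence of at most $m$ possible observations leads the policy to $\xi^\circ$. Then Cond.~\ref{c2} holds.
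\end{lemma}
\begin{proof}
Let $\nu$ be the number of rounds needed to reach $\xi^\circ$. Then $\E\nu\le m\epsilon_0^{-m}$ from every $\xi$, and
\[
v^\beta(\xi)-v^\beta(\xi^\circ)=\E\sum_{t\le\nu}\beta^tr_t-\E[1-\beta^\nu]\,v^\beta(\xi^\circ).
\]
Since $v^\beta(\xi^\circ)\le1/(1-\beta)$, this is a difference of two numbers in $[0,\E\nu]$.
\end{proof}

\subsection{Programs}

It is undecidable whether a two-counter machine halts when started with empty counters \citep{minsky}. We store the counters $(x,y)$ as $g=2^x3^y$, so that zero tests depend only on $g\bmod6$. A step that leaves $g$ unchanged is replaced by a doubling followed by a halving.

This gives a \textit{program} with finitely many states, one of them halting, and a rule
\[
(q,\ g\bmod 6)\mapsto(q',\rho),\qquad\rho\in\{2,3,\tfrac12,\tfrac13\}.
\]
The program starts at $(q_1,1)$ and moves from $(q,g)$ to $(q',\rho g)$. It halts exactly when the machine does, and it takes at least as many steps.

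\section{A TWO-STATE EXAMPLE}

A Gilbert--Elliott channel has states $\{0,1\}$, reward $r(s)=s$, and parameters $(p_{01},p_{11})$. We call the channel $(0.9,0.1)$ the \textit{latch}. Its index at age $n$ is $\frac12\pm\frac12(0.8)^n$. It looks mediocre after a long absence, but a single pull keeps it in use forever.

\begin{lemma}\label{lem:latch}
Suppose the indices of all other arms always lie in $[x,x']\subset(0.1,0.82)$. If the latch shows $0$, it is pulled again in the next round. If it shows $1$, it is skipped for exactly one round. Once it has been pulled, all limit points of the expected average reward lie between $5(1+x)/11$ and $5(1+x')/11$.
\end{lemma}
\begin{proof}
After a $0$ the index is $0.9$. After a $1$ it is $0.1$ and then $0.82$. The successive observations therefore form a Markov chain in which $1$ has stationary probability $0.9/(0.9+0.18)=5/6$. Each $1$ earns a unit reward and is followed by one round on another arm. A pull of the latch thus accounts on average for $11/6$ rounds and for a reward between $\frac56(1+x)$ and $\frac56(1+x')$.
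\end{proof}

Pair the latch with the channel $(0.6,0.6)$. The myopic policy earns $8/11$ per round once it has pulled the latch. If the latch has age at least $8$, its index stays below $0.6$, and the policy earns $0.6$. So Cond.~\ref{c1} fails. The same happens with seven copies of $(0.6,0.6)$ and $N=3$, a system in the support of the prior used in the Bayesian experiment of \citet{jat}. The failure matters for learning, because a few early samples can lose the latch for good.

\begin{proposition}\label{prop:linear}
Let the first channel be $(0.6,0.6)$. Let the second be the latch or $(0.1,0.1)$, with equal prior probabilities. Suppose both were seen in state $1$ just before round one. Then TSDE with the myopic mapping has $BR(T)\ge T/2100$ for every $T$.
\end{proposition}

The proof is in App.~\ref{app:linear}. For Theorem~\ref{thm:main}, we surround a latch with ten arms that let it be pulled only after a halting computation.

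\section{CONSTRUCTION}

A \textit{controller} arm guesses a run of the program, representing each value of $g$ by the length of a wait. Eight \textit{clocks} measure the waits through the decay of their indices. After a wrong guess, a clock takes a round in which the controller needed to be observed, and the policy loses track of the controller. A \textit{starter} arm permits a new attempt, but only from the beginning of the program.

We give rewards and indices in working units, in which $x$ stands for the actual reward $\frac12+10^{-5}(x+6)$. The ten new arms have rewards in $[-11,400]$, so their actual rewards lie in $[0.499,0.505]$. The latch is \textit{dormant} if its age is at least $50$. Its index in working units is then in $(-7,-5)$. Table~\ref{tab} lists the levels used below. We fix
\[
L=5\cdot7\cdot11\cdot13\cdot17\cdot19\cdot23\cdot29,\qquad
\gamma=1-10^{-5}/L,\qquad M=10^6L,
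\]
and note that $\gamma^M\le e^{-10}$.

\begin{table}[ht]
\centering
\begin{tabular}{rl}
\toprule
Index & Arm\\
\midrule
$400$ & starter, just after its dip\\
$300$ & controller, by default\\
$10$ to $280$ & recently pulled clock, on its tail or at its peak\\
$2$ & controller, during a call\\
$0$ & clock of large age\\
$-2$ & starter, when lost\\
$-4$ & controller, when lost or beginning a call\\
$-6$ & dormant latch\\
$-10$ & recently pulled clock elsewhere; starter's dip; controller's finale\\
\bottomrule
\end{tabular}
\caption{Approximate indices in working units.}\label{tab}
\end{table}

\subsection{Clocks}

Four clocks $a_0,a_0',a_1,a_1'$ have \textit{speed} $\alpha=6$. For each $\rho\in\{2,3,\frac12,\frac13\}$, a clock $b_\rho$ has speed $\alpha=6+6/\rho$, which is an integer between $8$ and $24$. Each clock $k$ receives a different prime factor $p_k$ of $L$.

The states of clock $k$ form a \textit{tail} $u_0,\dots,u_{28}$ and a \textit{cycle} $\mathbb Z/p_k\mathbb Z$. The state $0$ of the cycle is the \textit{peak}. Let $\phi$ send $u_i$ to $u_{i+1}$ for $i<28$, send $u_{28}$ to the peak, and add one on the cycle. The clock follows $\phi$ with probability $\lambda=\gamma^\alpha$ and jumps to $u_0$ otherwise. This chain is irreducible and aperiodic.

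Let $f$ equal $10$ on the tail, $10(p_k-1)$ at the peak, and $-10$ elsewhere. The reward is $f$ minus its stationary mean, so all clocks have stationary mean zero. If the clock was last seen in state $s$ and has age $n$, its \textit{nominal state} is $\phi^ns$. This is always a possible observation.

\begin{lemma}\label{lem:clock}
The index of a clock is $\lambda^n(f(\phi^ns)+e)$, where $|e|\le\frac12$. It therefore has the sign of $f(\phi^ns)$ and is less than $300$. Moreover:
\begin{enumerate}
\item[(a)] If $n\le2L$, the index is within $1$ of $f(\phi^ns)$.
\item[(b)] If $n\ge M/2$, the index is in $(-1,1)$.
\item[(c)] If $n\le29$, a pull shows the nominal state or a tail state.
\end{enumerate}
\end{lemma}
\begin{proof}
The stationary law is $\pi=(1-\lambda)\sum_{i\ge0}\lambda^i\delta_{\phi^iu_0}$, and the index is $(\delta_s-\pi)P^nf$. Jumps cancel in a difference of two probability vectors. The formula thus holds with
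\[
e=-(1-\lambda)\sum_{i\ge0}\lambda^if(\phi^{i+n}u_0).
\]
Partial sums of $f$ along an orbit are at most $290+280=570$ in absolute value. Summation by parts gives $|e|\le570(1-\lambda)<\frac12$.

For (a), $280(1-\lambda^{2L})\le280\cdot48\cdot10^{-5}<\frac12$. For (b), $\lambda^{M/2}\le e^{-30}$. For (c), a clock that jumped in one of its last $29$ transitions is still on the tail.
\end{proof}

\subsection{Scripted Arms}

A \textit{script} is a finite directed graph in which every vertex is reachable from a start vertex. Each vertex has a \textit{level} in $[-10,400]$ and is either \textit{free} or \textit{guarded}. The start vertex is free, and no cycle consists of free vertices only. If a vertex has several successors, they are all guarded and have the same level.

A script defines an arm. Its states are the vertices, a copy $\bar v$ of each guarded vertex $v$, and a rest state $\bot$ with its own level in $[-10,400]$. The reward is the level, and $\bar v$ has the level of $v$. The transitions are as follows.
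\begin{itemize}
\item At a vertex with successors, choose a successor $v$ uniformly. If $v$ is free, move to $v$. If $v$ is guarded, move to $v$ with probability $10^{-4}$ and to $\bar v$ otherwise.
\item From a copy $\bar v$, or from a vertex without successors, move to $\bot$.
\item From $\bot$, move to the start vertex with probability $\eta$ and stay otherwise. Here $\eta$ is $10^{-4}$ divided by the expected time to reach $\bot$ from the start vertex.
\end{itemize}
This chain is rational, irreducible and aperiodic.

The arm is \textit{tracked} in a round if the meta-state determines its state in the previous round, and that state is a vertex with successors. Otherwise it is \textit{lost}. A tracked arm can pass through free vertices unobserved. It becomes lost if it is due at a guarded vertex and is not pulled.

\begin{lemma}\label{lem:script}
The index of a tracked arm is the level of its next vertex. The index of a lost arm is within $\frac12$ of the level of $\bot$, and $\bot$ is a possible observation. A lost arm stays lost until it is pulled.
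\end{lemma}
\begin{proof}
The first claim is immediate. Summing over the time of the last departure from $\bot$ gives $P^n(\bot,\bot)\ge1-10^{-4}$ for every $n$.

Suppose the arm is lost, with last observation $s$ and age $n$. Follow free successors from $s$ for at most $n-1$ steps. One of two things happens. We may meet $\bot$, a copy, or a vertex without successors. Or we may be stopped, after fewer than $n-1$ steps, by guarded successors. In both cases the chain visits $\bot$ by step $n$ with probability at least $1-10^{-4}$. Hence $P^{n'}(s,\bot)\ge1-2\cdot10^{-4}$ for all $n'\ge n$. Levels differ by at most $410$, and the remaining claims follow.
\end{proof}

\subsection{The Starter and the Controller}

The \textit{starter} has rest level $-2$. Its script is a path of free vertices with levels
\[
-2,\ -2,\ -10,\ \underbrace{400,\dots,400}_{2L}.
\]
We call the third vertex the \textit{dip}. The starter's index is below $-3$ only at the dip. After such a round its index is $400$ for $2L$ rounds, whatever the policy does, and then it is lost.

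The \textit{controller} has rest level $-4$. We describe its script through its paths. Vertices along a path carry consecutive \textit{times}, and the start vertex has time $4$. A vertex is guarded and has level $300$ unless stated otherwise.

\textbf{Opening.} The start vertex and the next $2L$ vertices are free and have level $-4$.

\textbf{Stages.} Stage $i$ begins at time $\tau_i$, where $\tau_1=M$. It consists of $g_i\ge1$ blocks of $60M$ vertices. We fix $g_1=1$. In later stages the script branches after every block, so a path may choose any $g_i$. The path defines $(q_{i+1},\rho_i)$ by applying the program's rule to $(q_i,g_i\bmod6)$. The script itself does not enforce $g_{i+1}=\rho_ig_i$.

\textbf{Calls.} A \textit{call} to clock $k$ begins at a time $\tau$ divisible by $p_k$. The vertex at $\tau$ is free and has level $-4$. The vertices at $\tau+1,\dots,\tau+59$ have level $2$, and they are free exactly at multiples of $p_k$. There are two kinds of calls in \textit{slot} $j$ of stage $i$:
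\begin{itemize}
\item a \textit{reset} of $k$ is a call to $k$ at time $\tau_i+jM+p_k$;
\item a \textit{duel} of $k$ against $k'$ is a call to $k$ at time $\tau_i+jM+p_kp_{k'}$.
\end{itemize}
Both end before time $\tau_i+jM+1000$. Writing $a=a_{i\bmod2}$ and $a'=a'_{i\bmod2}$, stage $i$ contains the following calls.
\begin{center}
\begin{tabular}{cll}
\toprule
Slot & Call & Stages\\
\midrule
$0$ & duel of $a$ against $b_{\rho_{i-2}}$ & $i\ge3$\\
$1$ & duel of $b_{\rho_{i-2}}$ against $a'$ & $i\ge3$\\
$2$ & reset of $a'$ & all\\
$3$ & reset of $b_{\rho_{i-1}}$ & $i\ge2$\\
$13$ & reset of $a$ & all\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Finale.} If $q_i$ is the halting state, stage $i$ is cut short. From time $\tau_i+14M$ the path runs through $L+5$ free vertices of level $-10$ and ends.

A vertex in stage $i$ only needs to record its position in the block, the block count modulo $6$, and the values $q_i$, $\rho_{i-1}$, $\rho_{i-2}$, $i\bmod2$ and $\min(i,3)$. The script is therefore finite and computable from the program. Every block begins with a guarded vertex of level $300$, so the branching is allowed. The start vertex is the only vertex followed by $2L$ consecutive free vertices.

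Finally, let $\xi_1$ be any fixed meta-state in which the latch is dormant and both scripted arms were last seen at $\bot$.

\section{ANALYSIS}

We first show what a single call verifies. We then show that the first pull of the latch certifies halting, and that halting lets us apply Lemma~\ref{lem:hit}.

\subsection{Calls and Duels}

Given a numbering of the rounds by times, clock $k$ is \textit{aligned} if its nominal state at time $\tau$ is the cycle state $\tau\bmod p_k$.

\begin{lemma}\label{lem:call}
Suppose a call to $k$ begins with the controller tracked, the starter lost, the latch dormant, and all clocks of age at least $M/2$. Then its first round goes to a clock.
\begin{enumerate}
\item[(a)] Suppose the controller stays tracked up to and including the round after the call. Then that clock is $k$, only $k$ and the controller are pulled during the call, and $k$ is aligned afterwards.
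\item[(b)] Suppose that clock is $k$, and that it is aligned and always shows its nominal state. Then the controller is pulled at every guarded vertex of the call, for as long as it shows vertices rather than copies.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the call begin at time $\tau$. The clocks then have indices above $-1$ and the other arms have indices below $-1$. So some clock $j$ is pulled.

In the next $59$ rounds the tracked controller has index $2$, which exceeds the index of every other arm except possibly $j$. By Lemma~\ref{lem:clock}(a), clock $j$ is pulled exactly when its nominal state is on the tail or at the peak. This proves (b).

In case (a), the controller is pulled at every guarded vertex, so $j$ is pulled only at multiples of $p_k$. These times are not adjacent, and $\tau+59$ is not one of them. Hence $j$ never shows a tail state, since it would then be pulled in the next round as well.

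It follows that each further pull of $j$ in the call occurs at its next nominal peak, at an age of at most $29$. By Lemma~\ref{lem:clock}(c), it shows the peak. Thus $j$ is pulled at two times in $[\tau+1,\tau+58]$ that differ by $p_j$. Both are multiples of $p_k$. So $j=k$, and the peaks of this clock fall at multiples of $p_k$.
\end{proof}

\begin{lemma}\label{lem:duel}
Suppose the two clocks of a duel in stage $i$ are aligned and were last pulled during their most recent resets. Define the integer
\[
D=6g_{i-2}-6g_{i-1}/\rho_{i-2}.
\]
If $D=0$, the called clock has a strictly larger index than its opponent in the first round of the duel. It has a strictly smaller index if $D>0$ and the duel is in slot $0$, or if $D<0$ and the duel is in slot $1$.
\end{lemma}
\begin{proof}
Both clocks are at their nominal peaks. Each index is therefore $\gamma^{\alpha n}$ times a number in $[39,281]$, where $\alpha$ is the speed and $n$ the age. Since $281\gamma^M<39$, a clock has the larger index whenever its value of $\alpha n$ is smaller by at least $M$.

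Let $b=b_{\rho_{i-2}}$ have speed $\alpha_b\in[8,24]$, so that $D=6(g_{i-2}+g_{i-1})-\alpha_bg_{i-1}$. The clocks $a,a'$ were reset in stage $i-2$, and $b$ was reset in stage $i-1$. Up to errors of at most $1000$, the ages are
\begin{align*}
\text{slot }0:&\quad n_a=60M(g_{i-2}+g_{i-1})-13M, & n_b&=60Mg_{i-1}-3M,\\
\text{slot }1:&\quad n_{a'}=60M(g_{i-2}+g_{i-1})-M, & n_b&=60Mg_{i-1}-2M.
\end{align*}
As $30\cdot1000\le M$, we obtain in the two slots, respectively,
\[
\frac{6n_a-\alpha_bn_b}{M}\in60D+[-55,-5],
\qquad
\frac{6n_{a'}-\alpha_bn_b}{M}\in60D+[9,43].
\]
The first quantity is at most $-5$ if $D=0$ and at least $5$ if $D\ge1$. The second is at least $9$ if $D=0$ and at most $-17$ if $D\le-1$.
\end{proof}

\subsection{A Pull of the Latch Certifies Halting}

\begin{lemma}\label{lem:sound}
Suppose some sequence of possible observations from $\xi_1$ leads to a first pull of the latch in round $t$. Then the program halts in fewer than $t$ steps.
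\end{lemma}
\begin{proof}
The latch is dormant up to round $t$, so the controller's index in round $t$ is below $-5$. By Lemma~\ref{lem:script}, the controller is tracked and is in its finale.

Let $t_0<t$ be the last round in which the controller was lost. Such a round exists by the choice of $\xi_1$. The controller was pulled in round $t_0$ with an index below $-3$, so the starter was at its dip. The starter then takes the next $2L$ rounds, and in particular $t>t_0+2L$. The controller stays tracked through these rounds without being pulled. The vertex it showed in round $t_0$ is thus followed by $2L$ free vertices, and must be the start vertex.

So the controller remains tracked along a whole path from the start vertex to the finale. After the opening, the starter is lost. From then until the finale, the controller has index $300$ outside calls and takes all such rounds.

We apply Lemma~\ref{lem:call}(a) to the calls in order. Its hypotheses hold by induction: the starter is not pulled, and more than $M/2$ rounds without a clock pull precede each call. Hence every called clock wins the first round of its call and is aligned afterwards. Moreover, each clock is pulled only in calls to itself.

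By the table of calls, neither clock in a duel has been called since its most recent reset. Lemma~\ref{lem:duel} therefore gives $D=0$ in each stage $i\ge3$, that is, $g_{i-1}=\rho_{i-2}g_{i-2}$. Suppose the finale is in stage $m$. Since $g_1=1$, induction shows that $g_1,\dots,g_{m-1}$ and $q_1,\dots,q_m$ agree with the true run. The program thus halts after $m-1<t$ steps.
\end{proof}

\subsection{Halting Implies a Bounded Span}

We now choose the observations. An observation is \textit{quiet} if a clock shows its nominal state, a lost scripted arm shows $\bot$, or a tracked scripted arm shows a free vertex or a copy. A quiet observation is always possible.

From any meta-state, after $3L$ rounds in which these ten arms give only quiet observations, both scripted arms are lost and all nominal states are on their cycles. By the Chinese remainder theorem, we can then number the rounds so that all clocks are aligned. After at most $L$ more rounds the time is a multiple of $L$. We call this procedure \textit{settling}. The next lemma counts time from such a multiple of $L$.

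\begin{lemma}\label{lem:wake}
Suppose that at time $0$ all clocks are aligned and the starter is lost. Suppose the controller and the latch have indices below $-3$ at the times in
\[
\mathcal R=\{5,7,11,13,17,19,23,29,\ L+2,\ L+4\}.
\]
Let the clocks give quiet observations, and let the starter do so before time $L+2$. Then clock $k$ is pulled at time $p_k$. The starter is pulled at time $L+2$ and can show its start vertex. If it does, the starter and all clocks have indices at most $-9$ at time $L+4$.
\end{lemma}
\begin{proof}
At time $p_k$, clock $k$ is the only arm with a positive index. At times $L+2$ and $L+4$ no clock is at its nominal peak, and all clocks have age at most $2L$. Their indices are then at most $-9$. So the lost starter is pulled at time $L+2$. It may have been at $\bot$ one round earlier, so the start vertex is possible. Its dip follows two rounds later.
\end{proof}

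\begin{lemma}\label{lem:complete}
If the program halts, the hypothesis of Lemma~\ref{lem:hit} holds.
\end{lemma}
\begin{proof}
Start from any meta-state. The length of each phase below is bounded independently of that meta-state.

\textbf{Reaching the latch.} We end this phase as soon as the latch is pulled. First settle the system. If the latch has not been pulled, it is now dormant. Apply Lemma~\ref{lem:wake}, keeping the controller quiet. At time $L+4$ the lost controller has the largest index. Let it show its start vertex, and subtract $L$ from all times. The clocks are then aligned with the times of the script.

The starter takes the $2L$ rounds of the opening and is lost afterwards. Let the clocks stay quiet. Whenever the controller is pulled, let it show the next vertex on the path of the true run. Outside calls it has the largest index.

At a reset, the called clock is the only arm with a positive index. At a duel, only the two named clocks have positive indices, and the called clock wins by Lemma~\ref{lem:duel} with $D=0$. By Lemma~\ref{lem:call}(b) and induction over the calls, the controller stays tracked until the finale.

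The finale begins at a multiple of $L$ and keeps the controller's index at $-10$ for $L+5$ rounds. Apply Lemma~\ref{lem:wake} again. In the last of these rounds, ten arms have indices at most $-9$, so the latch is pulled.

\textbf{Reaching a fixed meta-state.} Let the latch show $0$, and hence take every round, while the other arms settle. Count time from the resulting multiple of $L$. No two times in $\mathcal R$ are adjacent. By Lemma~\ref{lem:latch}, we can choose the latch's observations so that it is skipped exactly at those times. Its actual index there is $0.1$, far below $-3$ in working units.

Lemma~\ref{lem:wake} applies once more. Clock $k$ shows its peak at time $p_k$, and the starter shows its start vertex at time $L+2$. The latch shows $1$ at time $L+3$. The controller is pulled at time $L+4$, and we let it show $\bot$. These are the most recent observations of all eleven arms. The meta-state at time $L+5$ therefore does not depend on where we began.
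\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All data in the construction are rational and computable from the machine. The arms other than the latch have actual rewards in $[0.499,0.505]$, so Lemma~\ref{lem:sound} gives (iii). From a meta-state in which the latch has just been pulled, Lemma~\ref{lem:latch} gives an average reward of at least $5\cdot1.499/11>0.68$.

If the machine halts, Lemmas~\ref{lem:hit} and~\ref{lem:complete} give Cond.~\ref{c2}. The average reward is then the same from all meta-states, which proves (i). If the machine does not halt, the average reward from $\xi_1$ is at most $0.51$. It then depends on the meta-state, so Cond.~\ref{c1} fails, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
An algorithm for (a) would decide halting. So would an algorithm for (b), since $0.51+0.08<0.68-0.08$.

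For (c), TSDE with a prior concentrated on $\theta$ is the myopic policy. Suppose $B$ bounded its regret on all inputs with a bounded span. Given a machine, construct $(\theta,\xi_1)$ and search for a $T$ with $B(\theta,\xi_1,T)<0.17T$. The search terminates. If the machine halted after $T$ or more steps, (i) and (iii) would give a regret of at least $0.17T$. Simulating $T$ steps would therefore decide halting. Finally, summing the equation in Cond.~\ref{c1} bounds the regret by the span of $h$, so a computable bound on the span would provide such a $B$.
\end{proof}

\section{SYSTEMS WITHOUT TIES}

The clocks share one stationary mean, which is why arbitrarily old observations can affect a decision. Equal stationary means are a natural case, and they occur in the frequentist experiment of \citet{jat}. We close by showing that some tie is necessary.

Consider an index policy whose indices $I_k(s,n)$ converge to a limit $c_k$ as $n\to\infty$. Call the system \textit{tie-free} if, for all $j\ne k$, the limit $c_k$ differs from $c_j$ and from every value $I_j(s,n)$.

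\begin{proposition}\label{prop:free}
Let $K$ and $N$ be arbitrary.
\begin{enumerate}
\item[(a)] For the myopic policy on rational, uncontrolled, tie-free systems, $J$ is a computable rational number. Conds.~\ref{c1} and~\ref{c2} are decidable.
\item[(b)] For Gilbert--Elliott channels, the average reward Whittle index policy satisfies Cond.~\ref{c2} for Lebesgue-almost all parameters in $(0,1)^{2K}$.
\end{enumerate}
\end{proposition}

The proof is in App.~\ref{app:free}. Part (b) is close to Lemma 5 of \citet{oes}, which finds a single recurrent class in a truncated model with two classes of positively correlated channels. We do not know whether bounded span is decidable for the Whittle index policy on general arms, or for the myopic policy when the state spaces are fixed. Our controller is very large and grows with the program.

\appendix

\section{Proof of Prop.~\ref{prop:linear}}\label{app:linear}

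At the start of each episode, TSDE draws a system from the posterior, and it follows that system's policy until the episode ends. We use nothing else about it.

If the second channel is $(0.1,0.1)$, then $J=0.6$ and every policy has non-negative regret. Suppose it is the latch, so that $J=8/11=0.6+7/55$. The posterior remains uniform until the second channel is pulled. With probability at least $2^{-7}$, every episode that begins in the first seven rounds draws $(0.1,0.1)$. The second channel then reaches age $8$, and neither policy ever pulls it again.

It remains to bound the reward on the other outcomes. Consider a pull of the latch with last observation $s$, age $n$ and index $\omega$. We claim that
\[
\omega-0.6\le\tfrac7{55}\,n+\tfrac{19}{99}(\omega-s).
\]
For $s=0$ this follows from $\omega\le0.9$. For $s=1$ it follows from $\omega=0.1$ when $n=1$, and from $\omega\le0.82$ when $n\ge2$.

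Sum the inequality over the pulls up to round $T$ and take expectations. The last term telescopes to a non-positive number, because the initial observation is $1$. The ages sum to at most $T$, and to $0$ if there is no pull. The expected reward is thus at most $0.6T+\frac7{55}(1-2^{-7})T$. Averaging over the prior gives $BR(T)\ge2^{-8}\cdot\frac7{55}T\ge T/2100$. \qed

\section{Proof of Prop.~\ref{prop:free}}\label{app:free}

\textbf{Reduction to a finite chain.} The indices of arm $j$ accumulate only at $c_j$. In a tie-free system, each $c_k$ is therefore at a positive distance from all indices of the other arms. Hence there is an $n_0$ such that replacing $I_k(s,n)$ by $c_k$ for $n\ge n_0$ changes no comparison between arms.

Truncate the meta-state by replacing each pair $(\sigma_k,n_k)$ with $n_k\ge n_0$ by a single symbol. The true states and the truncated meta-state together form a finite Markov reward chain. Let $G$ be its vector of long term average rewards. As in any finite chain, the expected $T$-round reward differs from $TG$ by a bounded amount, uniformly in $T$ and the initial state.

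The average reward $J(\xi)$ from a meta-state $\xi$ is the mean of $G$ when the true states have law $\bigotimes_kP_k^{n_k}(\sigma_k,\cdot)$. If $J(\xi)$ is constant, the $T$-round rewards have uniformly bounded spans, and summation by parts gives Cond.~\ref{c2}. Otherwise Cond.~\ref{c1} fails. Both conditions are thus equivalent to the constancy of $J(\xi)$.

\textbf{Part (a).} The numbers $c_k$ and $\epsilon_k(n)=\max_s|I_k(s,n)-c_k|$ are computable rationals, and $\epsilon_k(n)$ is non-increasing with limit zero. Search for an $n_0$ such that the intervals $[c_k-\epsilon_k(n_0),c_k+\epsilon_k(n_0)]$ are disjoint and none contains an index of another arm at an age below $n_0$. The search terminates on tie-free systems, and this $n_0$ serves in the reduction. Linear algebra over the rationals then gives $G$ and each $J(\xi)$.

For a fixed truncated meta-state, $J(\xi)-J(\xi_1)$ is multilinear in the rows $P_k^{n_k}(\sigma_k,\cdot)$. By the Cayley--Hamilton theorem, the rows with $n_k\ge n_0$ are spanned by those with $n_0\le n_k<n_0+|S_k|$. Constancy can therefore be tested on finitely many meta-states.

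\textbf{Part (b).} Let $\omega_o$ be the stationary probability of state $1$, and put $\omega_2=P^2(1,1)$. We use three properties of the closed form of \citet[Sec.~V]{lz} for the average reward Whittle index $W$.
\begin{itemize}
\item $W$ is a non-decreasing function of the probability of state $1$, and it is continuous at $\omega_o$.
\item If $p_{11}\ge p_{01}$, then $W(\omega_o)=\omega_o/(1-p_{11}+\omega_o)$.
\item If $p_{11}<p_{01}$, then $W=p_{01}/(1+p_{01}-\omega_2)$ throughout $[\omega_o,\omega_2]$.
\end{itemize}
In each of the two regions, $c_k=W(\omega_o)$ is a non-constant rational function of the parameters of channel $k$, so its level sets are null. The other channels contribute only countably many indices and limits. By Fubini's theorem, almost every system is tie-free.

Call state $1$ \textit{favorable} if $p_{11}\ge p_{01}$, and call state $0$ favorable otherwise. One round after a favorable observation, the index is at least $c_k$. After an unfavorable observation, the probability of state $1$ stays at most $\omega_o$ in the first case and at most $\omega_2$ in the second. The index is then at most $c_k$ at every age.

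Assume $N<K$, since otherwise the claim is immediate. Choose $c$ strictly between the $N$th and $(N+1)$st largest limits. From the second round on, let the $N$ arms with $c_k>c$ show favorable states whenever pulled, and let the others show unfavorable states. Every finite sequence of true states has positive probability, so this is possible from any state of the finite chain.

Each arm with $c_k<c$ is either pulled or has its index converge to $c_k$. Eventually all these indices stay below $c$. From then on, any arm whose index exceeds $c$ is pulled and remains above $c$. Each arm with $c_k>c$ reaches such an index, by a pull or by convergence. So eventually the same $N$ arms are pulled in every round.

After $n_0$ further rounds the truncated meta-state is fixed, and we may also prescribe the current true states. One state of the finite chain is thus reachable from all others. Hence $G$ is constant, and Cond.~\ref{c2} holds. \qed

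\end{document}
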